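# The size and reliability of variational principles for mean field spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how rarely a maximum of $e^n$ affine functions of the couplings can miss the free energy of a spin glass by a small fixed amount. For spherical and Ising mixed models of finite degree $P$, at any temperature and external field, the answer is a staircase: if $1\le k\le P$ and $N^{k-1}\log N\ll n\ll N^k$, the least possible failure probability is $\exp(-\Theta(N^k))$. The TAP-Plefka variational principle for the spherical SK model attains the step $k=2$, and we find the leading constant in its failure rate as the tolerance tends to zero.

## 1. Introduction

The free energy of a mean field spin glass can be approximated at several levels of detail. The Parisi formula replaces it by a number. The approach of Thouless, Anderson and Palmer (TAP) [21] replaces it by a maximum over $N$ magnetizations, and so retains some dependence on the disorder. The Gibbs variational principle is exact, but is a maximum over all probability measures. For typical disorder the three agree to leading order. They differ in how atypical the disorder must be before they fail.

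Belius and Kistler [5] proved that the TAP maximum, restricted by Plefka's condition, approximates the free energy of the spherical Sherrington-Kirkpatrick (SK) model in probability. In this paper we determine how far such a statement can be strengthened, both for their formula and for any other variational formula of a given size.

Let $\Sigma_N$ be either the unit sphere of $\mathbb R^N$ or the cube $\{\pm N^{-1/2}\}^N$, and let $E$ be the uniform measure on it. Fix $P\ge2$, coefficients $\beta_2,\dots,\beta_P\ge0$ with $\beta_P>0$, and deterministic fields $h_N\in\mathbb R^N$ with $|h_N|=h$. Let $J=(J^{(2)},\dots,J^{(P)})$ consist of tensors with independent standard Gaussian entries, and set
$$
H_J(\sigma)=\sqrt N\sum_{p=2}^P\beta_p\langle J^{(p)},\sigma^{\otimes p}\rangle,\qquad
F_N(J)=\frac1N\log E\big[e^{H_J(\sigma)+Nh_N\cdot\sigma}\big].
$$
A *variational formula of size $n$* is a function
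$$
G(J)=\max_{1\le j\le e^n}\ell_j(J),\tag{1.1}
$$
where the $\ell_j$ are deterministic affine functions. The least failure probability at size $n$ and tolerance $\varepsilon$ is
$$
p_N(n,\varepsilon)=\inf_{G\text{ of size }n}\mathbb P\big(|F_N-G|>\varepsilon\big).
$$

**Theorem 1.** *There are $c,C>0$, depending only on $\beta_2,\dots,\beta_P$ and $h$, such that the following holds on the sphere and on the cube. Let $1\le k\le P$, $0<\varepsilon\le c$ and $N\ge N_0(\varepsilon)$. If*
$$
CN^{k-1}\log N\le n\le cN^k,
$$
*then*
$$
\exp(-CN^k)\le p_N(n,\varepsilon)\le\exp(-c\,\varepsilon^{k+1}N^k).\tag{1.2}
$$

In particular, for non-integer $\alpha\in(0,P)$ the quantity $-\log p_N(N^\alpha,\varepsilon)$ is of order $N^{\lceil\alpha\rceil}$. Enlarging a formula from size $N^{1.01}$ to size $N^{1.99}$ does not improve the best attainable speed.

The spherical SK model is the case $P=2$ on the sphere, where we write $\beta=\beta_2$. The formula of [5] is
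$$
G_{TAP}=\sup_{|m|<1,\ \beta(1-|m|^2)\le\frac1{\sqrt2}}\Big\{\frac{H_J(m)}N+h_N\cdot m+\frac12\log(1-|m|^2)+\frac{\beta^2}2(1-|m|^2)^2\Big\}.
$$
For this formula we also find the constant.

**Theorem 2.** *Consider the spherical SK model with any $\beta>0$ and $h\ge0$. As $\varepsilon\downarrow0$, both the lower and the upper limit as $N\to\infty$ of*
$$
-\frac1{N^2}\log\mathbb P\big(|F_N-G_{TAP}|>\varepsilon\big)
$$
*equal $(1+o(1))I_*(\varepsilon)$, where*
$$
I_*(\varepsilon)=\begin{cases}\varepsilon^2/|\log(1-2\beta^2)|&\text{if }\beta<1/\sqrt2,\\ 3\varepsilon^2/\log(1/\varepsilon)&\text{if }\beta=1/\sqrt2,\\ 2\varepsilon^2/\log(1/\varepsilon)&\text{if }\beta>1/\sqrt2.\end{cases}
$$

### 1.1. Discussion

#### 1.1.1. Variational formulas

Definition (1.1) also covers continuous parameters. Consider
$$
G(J)=\sup_{\theta\in\Theta}\{\langle a(\theta),J\rangle+S(\theta)\},
$$
where $\Theta$ lies in a ball of radius $N^{O(1)}$ in $\mathbb R^d$, the map $a$ is $N^{O(1)}$-Lipschitz, and $S$ is any deterministic function that is bounded above. Divide $\Theta$ into cells of diameter $N^{-C}$. On each cell freeze $a$ and replace $S$ by its supremum. The result has size $O(d\log N)$ and is within $1/N$ of $G$ unless $|J|>N^P$, which has probability at most $\exp(-N^{2P}/4)$.

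Thus no such formula with $o(N^2/\log N)$ parameters has a better speed than $N^2$. This remains true whichever deterministic Onsager term is used, whichever deterministic condition replaces Plefka's, and whether or not one adds boundedly many replicas or auxiliary fields. A correction that depends nonlinearly on $J$ is covered only if the resulting formula can be put in the form (1.1).

The formula that attains step $k$ is a maximum over the cumulant tensors of orders $1,\dots,k-1$ of a trial state. It is a constant for $k=1$, a maximum over magnetizations for $k=2$, and a maximum over magnetizations and covariance matrices for $k=3$. It resembles the higher Legendre transforms of De Dominicis and Martin [13].

The deterministic term of this formula is defined as an expectation, and we do not evaluate it. We also leave open the windows $cN^k<n<CN^k\log N$ between the steps, and the optimal dependence on $\varepsilon$ in (1.2).

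#### 1.1.2. The 2-spin model

By Proposition 3 below, every formula of size $o(N^2)$ fails with probability at least $\exp(-C\varepsilon^2N^2)$ for large $N$. Theorem 2 therefore shows that for $\beta<1/\sqrt2$ the TAP-Plefka formula has the optimal order in both $N$ and $\varepsilon$. For $\beta\ge1/\sqrt2$ its exponent is within a factor $C\log(1/\varepsilon)$ of this bound.

The rate does not depend on $h$, because a rank one change of the couplings, of cost $e^{-o(N^2)}$, cancels the effect of the field. For $\beta<1/\sqrt2$ it is the rate suggested by the Gaussian fluctuations of the free energy at $h=0$ [3].

#### 1.1.3. Previous work in the mathematical literature

After [5], TAP representations for general mixtures were proved by Subag [20] on the sphere and by Chen, Panchenko and Subag [10] on the cube. Belius, Briend and Fomichov [4] treat 2-spin models with a general interaction matrix. Boursier [7] studied upper deviations of the TAP maximum at speed $N$.

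The closest result is due to Pei [19, Theorem 1]. For Ising models without field, Pei shows that the generalized TAP formula fails with probability $e^{-\omega(N)}$, but does not identify a speed or consider other formulas. Huang and Sellke [16] used exponentially many nearly orthogonal states to show that the large deviation speed of the spherical ground state changes in the lower tail.

Our upper bound uses an idea of Subag [20]: averaging the Hamiltonian over weakly correlated configurations improves concentration enough to permit a union bound. Covering a set of gradients is also the basis of the nonlinear large deviations of Chatterjee and Dembo [9].

The weakly correlated states come from Lemma 9. For covariances, a bound of this type follows from Eldan's decomposition theorem [15] (see also [14]), and Lemma 9 provides one for cumulants of every order. Its proof uses the description of maximal correlation by a second variation of entropies, as in Anantharam, Gohari, Kamath and Nair [1]. The inequality obtained in this way is called approximate conservation of variance in [11].

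### 1.2. A word on the proof

The lower bound of Theorem 1 is proved in Section 3. We show that, after a spike is planted, the free energy is strictly convex along most directions of a subspace of dimension of order $N^k$. If a formula has few pieces, two independent samples from this subspace use the same piece with a probability that is not too small. The formula is then affine between the two samples. If it is accurate at both, it must overshoot the free energy in between.

The upper bound is proved in Section 4. We show that every measure on the sphere is within relative entropy $\varepsilon N$ of a measure whose $r$-th cumulant has squared norm $O(N^{1-r})$, as for a product measure. The Gibbs variational principle may be restricted to such measures. Once the cumulants of order less than $k$ are fixed, what remains concentrates at speed $N^k$. Neither bound uses the Parisi formula.

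Section 5 proves Theorem 2 using the large deviations of the GOE spectrum. We first collect some notation and standard estimates.

## 2. Notation and basic facts

The letters $c,C$ denote positive constants that may depend on the model and on $k$, but not on $N$ or $\varepsilon$. For a tensor, $|\cdot|$ is the Euclidean norm of its entries. For a matrix, $\|\cdot\|$ is the operator norm. We write $D(\mu\|\nu)$ for relative entropy.

The cumulant tensors of a probability measure $\mu$ on the unit sphere are $\kappa_r(\mu)=\nabla^rK(0)$, where $K(\theta)=\log\mu(e^{\theta\cdot\sigma})$. They determine the moments through
$$
\mu(\sigma^{\otimes p})=\sum_\pi\bigotimes_{B\in\pi}\kappa_{|B|}(\mu).\tag{2.1}
$$
Here $\pi$ runs over the partitions of $\{1,\dots,p\}$, and each factor occupies the positions in its block.

Let $\mathcal G_J$ be the Gibbs measure. For $\mu$ with $D(\mu\|E)<\infty$ we have
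$$
\Phi_J(\mu):=\frac1N\Big(\mu(H_J+Nh_N\cdot\sigma)-D(\mu\|E)\Big)=F_N(J)-\frac1ND(\mu\|\mathcal G_J).\tag{2.2}
$$

Let $\mathcal V$ be a $d$-dimensional subspace of the space of couplings, and let $0\le\gamma\le\frac12$. Let $\mathbb Q$ be the Gaussian law with mean $\Xi\perp\mathcal V$ and covariance $\mathrm{Id}-\gamma\Pi_{\mathcal V}$, where $\Pi_{\mathcal V}$ is the orthogonal projection. Then $\mathbb E(d\mathbb Q/d\mathbb P)^2=(1-\gamma^2)^{-d/2}e^{|\Xi|^2}$. By Cauchy-Schwarz, every event $\mathcal B$ satisfies
$$
\mathbb P(\mathcal B)\ge\mathbb Q(\mathcal B)^2\exp(-\gamma^2d-|\Xi|^2).\tag{2.3}
$$

In the rest of this section and in Section 3 we use the coordinates $x=\sqrt N\sigma$. In the spherical case $\partial_i$ is the derivative in $x_i$. On the cube, $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$. Let $\mathcal K$ be the set of $J$ such that, everywhere on $\Sigma_N$,
$$
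|H_J|\le C_0N,\qquad\sum_i(\partial_iH_J)^2\le C_0N,\qquad\|(\partial_i\partial_lH_J)_{i,l}\|\le C_0.\tag{2.4}
$$
This set is convex, and $\mathbb P(\mathcal K)\ge3/4$ if $C_0$ is large enough. For the sphere this is [16, Proposition 2.12].

On the cube, write $H_J=\sum_{|S|\le P}g_S\prod_{i\in S}x_i$. The $g_S$ are independent centered Gaussians of variance at most $CN^{1-|S|}$. For unit vectors $u,v$, the variables $H_J$, $\sum u_i\partial_iH_J$ and $\sum u_iv_l\partial_i\partial_lH_J$ therefore have variances at most $CN$, $C$ and $C/N$. A union bound over $x$, and over $u,v$ in a $1/4$-net, gives the claim.

## 3. Lower bound

This section proves the first inequality of (1.2) in a sharper form.

**Proposition 3.** *Let $1\le k\le P$, $0<\varepsilon\le c$, $0\le n\le cN^k$ and $N\ge C$. Then*
$$
p_N(n,\varepsilon)\ge\exp\big(-C\varepsilon^2N^k-CN-2n\big).
$$

We begin by choosing the subspace along which $F_N$ will be strictly convex. Let $S_0,\dots,S_k$ be disjoint sets of coordinates, each of size $N_1=\lfloor N/(k+1)\rfloor$, and let $e=N_1^{-1/2}\mathbf 1_{S_0}$. Identify an array $A\in\mathbb R^{S_1\times\dots\times S_k}$ with the coupling whose $P$-spin component is $e^{\otimes(P-k)}\otimes A$ and whose other components vanish. These couplings form a subspace $\mathcal V$ of dimension $d=N_1^k$, and
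$$
H_A=\beta_P(e\cdot\sigma)^{P-k}N^{(1-k)/2}A(x_{S_1},\dots,x_{S_k}).\tag{3.1}
$$

To keep the prefactor away from zero we add the spike $\Xi=\lambda_0\beta_P^{-1}\sqrt N\,e^{\otimes P}$. It is orthogonal to $\mathcal V$, and $H_\Xi=\lambda_0N(e\cdot\sigma)^P$. With $c_0=(k+2)^{-1/2}$ we have $E(e\cdot\sigma\ge c_0)\ge e^{-CN}$. By the first bound in (2.4), we can fix $\lambda_0$ so large that
$$
\mathcal G_{J+\Xi}\big(|e\cdot\sigma|\le c_0/2\big)\le e^{-N}\quad\text{for all }J\in\mathcal K.\tag{3.2}
$$

The first lemma is a Littlewood-Offord inequality for these Gibbs measures. Its second moment estimate on the cube is of the kind used by Chatterjee [8].

**Lemma 4.** *Let $J\in\mathcal K$, $\mu=\mathcal G_{J+\Xi}$ and $1\le j\le k$. Let $a\in\mathbb R^{S_j}$ and $y\in\mathbb R$ be functions of the coordinates outside $S_j$. For $\tau>0$ and $\eta\ge2/\sqrt N$,*
$$
\mu\Big(\#\{i:|a_i|\ge\tau\}\ge\frac{N_1}2,\ \ |a\cdot x_{S_j}-y|\le\eta\tau\sqrt N\Big)\le C\eta.
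$$

*Proof.* Condition on the coordinates outside $S_j$. Write $\langle\cdot\rangle$ for the conditional expectation and $x$ for $x_{S_j}$. The conditional law has density proportional to $e^V$ on a cube or a sphere. Since the spike involves only $S_0$, the function $V$ satisfies (2.4) with a larger constant. We may assume that $T=\{i:|a_i|\ge\tau\}$ has at least $N_1/2$ elements. Put
$$
\Delta=\eta\tau\sqrt N,\qquad \mathcal Z=\{|a\cdot x-y|\le\Delta\},\qquad\varphi=\chi\Big(\frac{a\cdot x-y}\Delta\Big),
$$
where $\chi(s)=\max(-2,\min(s,2))$.

*The cube.* After changing signs of coordinates, assume that $a_i\ge0$. Let $t_i=\tanh(\partial_iV)$ and $W=\sum_{i\in T}(x_i-t_i)$. Conditioning on all coordinates but one shows that for every $f$,
$$
\langle Wf\rangle=\sum_{i\in T}\langle(1-t_i^2)\partial_if\rangle.\tag{3.3}
$$
We have $\partial_it_l=(1-t_l^2)\partial_i\partial_lV+O((\partial_i\partial_lV)^2)$. Taking $f=W$ therefore gives
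$$
\langle W^2\rangle\le N+N\max_x\|\partial^2V\|+C\max_x|\partial^2V|^2\le CN.
$$

Now take $f=\varphi$. Every $\partial_i\varphi$ is nonnegative. Since $\Delta\ge2\tau$, we have $\partial_i\varphi\ge\tau/\Delta$ on $\mathcal Z$ for $i\in T$. The gradient bound in (2.4) gives $\sum_{i\in T}(1-t_i^2)\ge cN$ at every point. Hence
$$
cN\frac\tau\Delta\langle1_{\mathcal Z}\rangle\le\langle W\varphi\rangle\le C\sqrt N,
$$
which is the claim.

*The sphere.* Here $x$ lies on a sphere of radius $R\le\sqrt N$. Put $u=a/|a|$. The density of $\mu$ is at most $e^{CN}$. Comparing volumes shows that, for small $c$, outside a set of $\mu$-measure $e^{-N}$ we have
$$
R^2\ge cN\quad\text{and}\quad1-(u\cdot x)^2/R^2\ge c.\tag{3.4}
$$

Suppose that $R^2\ge cN$. Consider the tangent field $X=u-(u\cdot x)x/R^2$ and the function
$$
W=(N_1-1)\frac{u\cdot x}{R^2}-X\cdot\nabla V.
$$
Integration by parts gives $\langle Wf\rangle=\langle X\cdot\nabla f\rangle$. By (2.4) we have $|\nabla W|\le C$, so taking $f=W$ gives $\langle W^2\rangle\le C$.

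Next, $X\cdot\nabla\varphi$ is nonnegative, and it is at least $c|a|/\Delta\ge c/\eta$ at the points of $\mathcal Z$ that satisfy (3.4). Taking $f=\varphi$ shows that these points have conditional probability at most $C\eta$. Since $e^{-N}\le\eta$, the lemma follows. ∎

We pass to multilinear forms one block at a time, as is usual in polynomial Littlewood-Offord theory (see [12]). Let $\delta=2^{-k-2}$. Fix $\tau_0>0$ such that a centered Gaussian of variance $2$ lies in $(-\tau_0,\tau_0)$ with probability at most $\delta/2$. Call $A\in\mathcal V$ *spread* if at most $\delta d$ of its entries lie in this interval.

**Lemma 5.** *There is a $c_1>0$ such that for large $N$, all $J\in\mathcal K$ and all spread $A$,*
$$
\frac{d^2}{dt^2}F_N(J+\Xi+tA)\Big|_{t=0}\ge c_1.
$$

*Proof.* The derivative equals $N^{-1}\operatorname{Var}_\mu(H_A)$, where $\mu=\mathcal G_{J+\Xi}$. Sample $x$ from $\mu$ and, independently, uniform indices $i_j\in S_j$. With $e_i$ denoting the standard basis vectors, put
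$$
Q_j=A(x_{S_1},\dots,x_{S_j},e_{i_{j+1}},\dots,e_{i_k}),\qquad\tau_j=\tau_0(\eta\sqrt N)^j.
$$
Let $\pi_j$ be the probability that $|Q_j|<\tau_j$. Then $\pi_0\le\delta$.

Given $i_{j+1},\dots,i_k$, we have $Q_j=a\cdot x_{S_j}$, where $a_i$ is the value of $Q_{j-1}$ when $i_j=i$. The vector $a$ does not depend on $x_{S_j}$. By Markov's inequality, the probability that more than half of the $|a_i|$ are below $\tau_{j-1}$ is at most $2\pi_{j-1}$. Lemma 4 then gives
$$
\pi_j\le2\pi_{j-1}+C\eta.
$$
In the last step we may replace $Q_k$ by $Q_k-y$, for any function $y$ of $x_{S_0}$. For a sufficiently small fixed $\eta$ we obtain
$$
\mu(|Q_k-y|<\tau_k)\le2^k\delta+2^kC\eta\le\tfrac13.
$$

Choose $y$ to be $\mu(H_A)$ divided by the prefactor of $Q_k$ in (3.1), and $y=0$ where the prefactor vanishes. By (3.2), with $\mu$-probability at least $1/2$,
$$
|H_A-\mu(H_A)|\ge cN^{(1-k)/2}\tau_k\ge c\sqrt N.
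$$
Hence $\operatorname{Var}_\mu(H_A)\ge cN$. ∎

*Proof of Proposition 3.* Let $G$ have size $n$, and let $\mathcal B=\{|F_N-G|>\varepsilon\}$. Let $J,J'$ be standard Gaussian couplings whose components in $\mathcal V^\perp$ are equal and whose components in $\mathcal V$ are independent. Put $J_t=(1-t)J+tJ'$. The law of $J_t+\Xi$ is the law $\mathbb Q$ of (2.3) with $\gamma=2t(1-t)$. Since $|\Xi|^2\le CN$,
$$
\mathbb P(\mathcal B)\ge\mathbb P(J_t+\Xi\in\mathcal B)^2\exp\big(-4t^2(1-t)^2N^k-CN\big).\tag{3.5}
$$

If $\mathbb P(J+\Xi\in\mathcal B)\ge1/4$, the proposition follows by taking $t=0$. Otherwise the set $\mathcal R=\{J\in\mathcal K:J+\Xi\notin\mathcal B\}$ has probability at least $1/2$.

Let $j(J)$ be the first index attaining the maximum in $G(J+\Xi)$. Given their common component, $J$ and $J'$ are independent and identically distributed. Cauchy-Schwarz and Jensen's inequality give
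$$
\mathbb P\big(J,J'\in\mathcal R,\ j(J)=j(J')\big)\ge e^{-n}\mathbb P(\mathcal R)^2\ge\tfrac14e^{-n}.
$$
By Hoeffding's inequality, $J'-J$ fails to be spread with probability at most $e^{-\delta^2d/2}$. This is at most $\frac18e^{-n}$ when $n\le cN^k$. So with probability at least $\frac18e^{-n}$ the displayed event holds and $J'-J$ is spread.

Suppose this happens. The segment from $J$ to $J'$ lies in $\mathcal K$, so Lemma 5 applies along all of it. With $j=j(J)$,
$$
\begin{aligned}
G(J_t+\Xi)\ge\ell_j(J_t+\Xi)&=(1-t)G(J+\Xi)+tG(J'+\Xi)\\
&\ge(1-t)F_N(J+\Xi)+tF_N(J'+\Xi)-\varepsilon\\
&\ge F_N(J_t+\Xi)+\tfrac12c_1t(1-t)-\varepsilon.
\end{aligned}
$$
For $\varepsilon\le c_1/20$ choose $t$ with $t(1-t)=5\varepsilon/c_1$. Then $J_t+\Xi\in\mathcal B$. Thus $\mathbb P(J_t+\Xi\in\mathcal B)\ge\frac18e^{-n}$, and (3.5) completes the proof. ∎

## 4. Upper bound

This section constructs formulas that match Proposition 3. We allow $k>P$, which shows that beyond the last step every polynomial speed is attainable.

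**Proposition 6.** *Let $k\ge1$, $0<\varepsilon<1$ and $N\ge N_0(\varepsilon,k)$. There is a variational formula $G$ of size $CN^{\min(k-1,P)}\log N$ such that*
$$
\mathbb P(|F_N-G|>\varepsilon)\le\exp(-c\,\varepsilon^{k+1}N^k).
$$

At these probabilities the bounds (2.4) are not available. We therefore work with arbitrary measures on the sphere.

### 4.1. A Poincaré inequality for polynomials

Fix $t>0$. Given $\sigma$ with law $\mu$, let $Y=\sigma+t^{-1/2}g$, where $g$ is an independent standard Gaussian vector. We first find a measure for which observing $Y$ removes at most half of the variance of any function.

**Lemma 7.** *For every probability measure $\rho$ on the unit sphere there is a probability measure $\mu$ with $D(\mu\|\rho)\le t$ such that, for all bounded $f$,*
$$
\operatorname{Var}_\mu(f)\le2\,\mathbb E\big(f(\sigma)-\mathbb E[f(\sigma)\mid Y]\big)^2.\tag{4.1}
$$

*Proof.* Let $\gamma_t$ be the law of $t^{-1/2}g$. The density of $Y$ with respect to $\gamma_t$ is $L_\mu(y)=\mu(e^{t\sigma\cdot y-t/2})$. The mutual information of $\sigma$ and $Y$ is
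$$
\mathcal I(\mu)=\frac t2-\int L_\mu\log L_\mu\,d\gamma_t\in[0,t/2].
$$
It is weakly continuous in $\mu$ by dominated convergence, since $L_\mu(y)\le e^{t|y|}$. Relative entropy is lower semicontinuous, so
$$
D(\mu\|\rho)+2\mathcal I(\mu)\tag{4.2}
$$
has a minimizer $\mu$. Comparison with $\rho$ gives $D(\mu\|\rho)\le2\mathcal I(\rho)\le t$.

Let $f$ be bounded with $\mu(f)=0$, and put $\bar f(Y)=\mathbb E[f(\sigma)\mid Y]$. Replacing $\mu$ by $(1+sf)\mu$ replaces $L_\mu$ by $(1+s\bar f)L_\mu$. The second derivative of (4.2) at $s=0$ is therefore $\mu(f^2)-2\mathbb E\bar f(Y)^2$, and it is nonnegative by minimality. Since
$$
\mathbb E(f(\sigma)-\bar f(Y))^2=\mu(f^2)-\mathbb E\bar f(Y)^2,
$$
this is (4.1). ∎

Polynomials have explicit unbiased estimators based on $Y$, which turn (4.1) into a bound in terms of derivatives.

**Lemma 8.** *If $\mu$ satisfies (4.1), then every polynomial $f$ on $\mathbb R^N$ satisfies*
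$$
\operatorname{Var}_\mu(f)\le2\sum_{j\ge1}\frac{\mu(|\nabla^jf|^2)}{j!\,t^j}.\tag{4.3}
$$

*Proof.* Let $\tilde f=\exp(-\frac1{2t}\sum_i\partial_{\sigma_i}^2)f$, which is a polynomial. Then $\mathbb E[\nabla^j\tilde f(Y)\mid\sigma]=\nabla^jf(\sigma)$ for all $j\ge0$. Expanding $\tilde f(\sigma+t^{-1/2}g)$ in Hermite polynomials of $g$ gives
$$
\mathbb E\big[(\tilde f(Y)-f(\sigma))^2\mid\sigma\big]=\sum_{j\ge1}\frac{|\nabla^jf(\sigma)|^2}{j!\,t^j}.
$$
The conditional expectation in (4.1) has mean squared error no larger than that of $\tilde f(Y)$. ∎

### 4.2. Making the higher cumulants small

The next statement does not involve the dimension.

**Lemma 9.** *There are constants $C_r$, depending only on $r$, with the following property. For every probability measure $\rho$ on the unit sphere and every $t>0$, there is a probability measure $\mu$ with $D(\mu\|\rho)\le t$ and*
$$
|\kappa_r(\mu)|^2\le C_r\,t^{1-r}\quad\text{for all }r\ge1.\tag{4.4}
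$$

*Proof.* Take $\mu$ from Lemma 7. Its Appell polynomials are the symmetric tensors $A_r(\sigma)$ defined by
$$
e^{\theta\cdot\sigma-K(\theta)}=\sum_{r\ge0}\frac1{r!}\langle A_r(\sigma),\theta^{\otimes r}\rangle.
$$
For a symmetric $r$-tensor $T$, put $f_T=\langle T,A_r\rangle$. Comparing coefficients in $\theta$ gives, for $r\ge1$,
$$
\mu(f_T)=0,\qquad\partial_{\sigma_i}f_T=r\,f_{T(e_i,\cdot)},\qquad\mu(\sigma_iA_{r-1})=\kappa_r(e_i,\cdot).\tag{4.5}
$$
The last identity comes from $\mu(\sigma_ie^{\theta\cdot\sigma-K(\theta)})=\partial_{\theta_i}K(\theta)$.

Let $v_r$ be the supremum of $\mu(f_T^2)$ over symmetric $r$-tensors with $|T|=1$. Then $v_0=1$. By (4.3) and the first two identities in (4.5),
$$
v_r\le2\sum_{j=1}^r\frac1{j!\,t^j}\Big(\frac{r!}{(r-j)!}\Big)^2v_{r-j}.
$$
By induction, $v_r\le C_{r+1}t^{-r}$ for suitable constants. The third identity and Cauchy-Schwarz give $|\kappa_r(e_i,\cdot)|^2\le v_{r-1}\mu(\sigma_i^2)$. Summing over $i$ and using $|\sigma|=1$ proves (4.4). ∎

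### 4.3. Proof of upper bound

*Proof of Proposition 6.* Let $t=\varepsilon N/2$, which we may assume is at least $1$. Let $\mathcal P$ be the deterministic set of probability measures on $\Sigma_N$ that satisfy (4.4) and $D(\mu\|E)<\infty$. Lemma 9 with $\rho=\mathcal G_J$, together with (2.2), shows that for every $J$,
$$
F_N(J)-\frac\varepsilon2\le\sup_{\mu\in\mathcal P}\Phi_J(\mu)\le F_N(J).\tag{4.6}
$$
The function $\Phi_J(\mu)$ is affine in $J$, with gradient
$$
a(\mu)=N^{-1/2}\big(\beta_p\,\mu(\sigma^{\otimes p})\big)_{2\le p\le P}.
$$

Put $k'=\min(k-1,P)$. On $\mathcal P$ the vector $(\kappa_1,\dots,\kappa_{k'})$ lies in a ball of radius $C$ in a space of dimension at most $CN^{k'}$. We can therefore partition $\mathcal P$ into at most $\exp(CN^{k'}\log N)$ nonempty cells $\mathcal P_j$, on each of which this vector varies by at most $N^{(1-k)/2}$.

The cumulants of orders $k,\dots,P$ have norm at most $Ct^{(1-k)/2}$ by (4.4). So all cumulants of order at most $P$ are bounded by $C$ and vary by at most $Ct^{(1-k)/2}$ on each cell. By (2.1), the set $a(\mathcal P_j)$ has diameter at most
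$$
\omega=CN^{-1/2}t^{(1-k)/2}.
$$

Choose $\mu_j\in\mathcal P_j$ and define
$$
R_j(J)=\sup_{\mu\in\mathcal P_j}\Phi_J(\mu)-\langle a(\mu_j),J\rangle,\qquad G(J)=\max_j\big\{\langle a(\mu_j),J\rangle+\mathbb ER_j\big\}.
$$
Each $R_j$ is finite and is a supremum of $\omega$-Lipschitz functions. By (4.6), if $|F_N-G|>\varepsilon$ then $|R_j-\mathbb ER_j|>\varepsilon/2$ for some $j$. Gaussian concentration and a union bound give
$$
\mathbb P(|F_N-G|>\varepsilon)\le2\exp\Big(CN^{k'}\log N-\frac{\varepsilon^2}{8\omega^2}\Big).
$$
Since $\varepsilon^2/\omega^2\ge c\,\varepsilon^{k+1}N^k$ and $k'<k$, the proposition follows. ∎

Propositions 3 and 6 together prove Theorem 1.

## 5. The failure rate of the TAP-Plefka formula

We now prove Theorem 2. Put $b=\sqrt2\beta$ and $M=(J+J^T)/\sqrt{2N}$. Then $M$ is a GOE matrix and $H_J(\sigma)=\frac{bN}2\sigma^TM\sigma$. Let $\nu_N$ be its empirical spectral measure and $\lambda$ its largest eigenvalue.

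For $w\in\mathbb C$ let $U_\nu(w)=\int\log|w-x|\,\nu(dx)$. We write $U$ for the potential of the semicircle law $\nu_{sc}$ on $[-2,2]$. It satisfies
$$
U(x)=\frac{x^2}4-\frac12\quad(|x|\le2),\qquad U(g+1/g)=\frac{g^2}2-\log g\quad(0<g\le1).
$$
Let $g_*=\min(b,1)$ and $z_*=g_*+1/g_*$, and define
$$
\tilde U(z)=\min_{0<g\le g_*}\Big\{gz-\log g-\frac{g^2}2-1\Big\}.
$$
This function equals $U$ on $[z_*,\infty)$. To the left of $z_*$ it is the tangent line of $U$ at $z_*$, which has slope $g_*$.

### 5.1. Reduction to one dimension

The first formula below is the saddle point formula of Kosterlitz, Thouless and Jones [17]. We include a proof because we need it for atypical matrices. Let
$$
\phi(z)=\frac12(bz-1-\log b)+\frac1{2b}h_N^T(z-M)^{-1}h_N.
$$

**Lemma 10.** *Uniformly over symmetric $M$ with $\|M\|\le N$,*
$$
F_N=\inf_{z>\lambda}\Big\{\phi(z)-\frac12U_{\nu_N}(z)\Big\}+O\Big(\frac{\log N}N\Big),\qquad G_{TAP}=\inf_{z>\lambda}\Big\{\phi(z)-\frac12\tilde U(z)\Big\}.\tag{5.1}
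$$

*Proof.* Let $\Psi=\phi-\frac12U_{\nu_N}$. For a standard Gaussian vector $g$, put
$$
X_z=(b(z-M))^{-1}h_N+(Nb(z-M))^{-1/2}g.
$$
The density of $X_z$ is
$$
\Big(\frac{N}{2\pi e}\Big)^{N/2}\exp N\Big(\frac b2x^TMx+h_N\cdot x-\frac{bz}2(|x|^2-1)-\Psi(z)\Big).
$$
For $\lambda<z\le\lambda+N$, the exponent varies by $O(1)$ along radii in the shell $\mathcal S=\{||x|-1|\le N^{-3}\}$. The unit sphere has area $(2\pi e/N)^{N/2}N^{O(1)}$. Hence
$$
e^{NF_N}=N^{O(1)}e^{N\Psi(z)}\,\mathbb P_g(X_z\in\mathcal S).
$$
Since $\Psi$ is increasing on $[\lambda+C,\infty)$, this gives the upper bound on $F_N$.

For the lower bound, orient the top eigenvector $v$ so that $v\cdot h_N\ge0$. With probability at least $1/4$ we have $v\cdot g\ge1/2$ and $|g|\le2\sqrt N$. On this event $|X_z|>1$ at $z=\lambda+N^{-2}$ and $|X_z|<1$ at $z=\lambda+N$, and $X_z$ is $N^{O(1)}$-Lipschitz in between. Some $z$ in a fixed grid of $N^{O(1)}$ points therefore has $\mathbb P_g(X_z\in\mathcal S)\ge N^{-O(1)}$, as required.

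For the second formula, Lagrange duality for a quadratic function on a sphere gives
$$
\max_{|m|^2=q}\Big\{\frac b2m^TMm+h_N\cdot m\Big\}=\inf_{z>\lambda}\Big\{\frac{bzq}2+\frac1{2b}h_N^T(z-M)^{-1}h_N\Big\}.
$$
The expression on the right is convex in $z$ and affine in $q$. The remaining terms $\frac12\log(1-q)+\frac{b^2}4(1-q)^2$ are concave in $q$ under Plefka's condition $b(1-q)\le1$. We apply Sion's minimax theorem to the exponential of the sum, which extends continuously to $q=1$. Maximizing over $g=b(1-q)\in(0,g_*]$ then gives (5.1). ∎

### 5.2. The cost of an error

By the theorem of Ben Arous and Guionnet ([6], [2, Theorem 2.6.1]), $\nu_N$ satisfies a large deviation principle in the weak topology at speed $N^2$. Expanded around $\nu_{sc}$, its rate function is
$$
I(\nu)=\frac12\mathcal E(\nu-\nu_{sc})+\int\Omega\,d\nu,
$$
where
$$
\mathcal E(\rho)=-\iint\log|x-y|\,d\rho\,d\rho,\qquad\Omega(x)=\frac{x^2}4-\frac12-U(x)\ge\frac23(|x|-2)_+^{3/2}.
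$$

The form $\mathcal E$ is nonnegative on signed measures of total mass zero (see [18]). For such a measure $\rho$, and for compactly supported Lipschitz $f$, Cauchy-Schwarz gives
$$
\Big|\int U_\rho\,d(\nu-\nu_{sc})\Big|\le\sqrt{2I(\nu)\mathcal E(\rho)},\qquad\Big|\int f\,d(\nu-\nu_{sc})\Big|\le C\|f\|_{1/2}\sqrt{I(\nu)}.\tag{5.2}
$$
Here $\|f\|_{1/2}^2=\int|s||\hat f(s)|^2ds$, which is invariant under translations and dilations.

Let $\mathcal A_\varepsilon$ be the set of probability measures $\nu$ with $\int x^2d\nu\le C_1$ that are supported in $(-\infty,z]$ for some $z$ satisfying one of
$$
U_\nu(z+y)\ge\tilde U(z)+2\varepsilon\quad\text{for all }y>0,\tag{5.3}
$$
$$
U_\nu(z+y)\le\tilde U(z)+by-2\varepsilon\quad\text{for all }y>0.\tag{5.4}
$$
If $b<1$, we also require $z\ge z_*$ in (5.4). The constant $C_1$ is chosen so that $\mathbb P(\int x^2d\nu_N>C_1)\le e^{-N^2}$.

The set $\mathcal A_\varepsilon$ is closed. Indeed, for fixed $y>0$, the moment bound gives $U_\nu(z+y)-\tilde U(z)\to0$ uniformly as $z\to\infty$. It also bounds $z$ from below, so the admissible $z$ lie in a compact set. For each $y>0$, both conditions then pass to weak limits.

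**Lemma 11.** *As $\varepsilon\downarrow0$, we have $\inf_{\mathcal A_\varepsilon}I\ge(1-o(1))I_*(\varepsilon)$.*

*Proof.* Let $\nu\in\mathcal A_\varepsilon$, $I=I(\nu)$ and $L=\log(1/\varepsilon)$. We may assume that $I\le I_*(\varepsilon)$. We first record two estimates at the edge:
$$
(2-z)_+^{3/2}\le C\sqrt I,\qquad\int(|x|-2)_+^{1/2}d\nu\le CI^{2/3}.\tag{5.5}
$$
The first follows from (5.2) with a bump supported in $[z,2]$. For the second, bound the integrand by $\sqrt s\,f_s+C\Omega/s$, where $f_s$ consists of bumps of height one and width of order $s$ at $\pm2$. The integral is then at most $C(s^2+\sqrt{sI}+I/s)$, and we take $s=I^{1/3}$.

Next, for real $z'$, the function $x\mapsto\log|z'+iy-x|$ is the potential of a Cauchy law $c_y$, and
$$
\mathcal E(c_y-c_{y'})=\log\frac{(y+y')^2}{4yy'}.\tag{5.6}
$$
For $y=1$ this function is $1$-Lipschitz. It is thus the sum of a constant, a $C$-Lipschitz function supported in $[-4,4]$, and a function bounded by $C\Omega$ in absolute value. Applying (5.2) and (5.6) with $y'=1$ gives
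$$
|U_\nu(z'+iy)-U(z'+iy)|\le\sqrt{2I\log(1/y)}+C\sqrt I,\qquad0<y<1.\tag{5.7}
$$

*The case $b<1$.* Under (5.3), the bound (5.7) with $y=\varepsilon$ gives $\tilde U(z)\le U(z)+o(1)$. By (5.5) and the strict concavity of $U$ on $[2,\infty)$, this forces $z\ge z_*-o(1)$. So under either (5.3) or (5.4), the point $z'=z+\varepsilon^2$ satisfies
$$
|U_\nu(z')-U(z')|\ge2\varepsilon-o(\varepsilon),\qquad z'=g+1/g\ \text{ with }\ g\le b+o(1).
$$

Write $x=w+1/w$ with $|w|\le1$. The function $f(x)=2\log|1-gw|$ is the potential of the signed measure
$$
d\rho_g=\frac2\pi\sum_{l\ge1}g^l\cos(l\theta)\,d\theta,\qquad x=2\cos\theta,\quad0<\theta<\pi.\tag{5.8}
$$
This follows from $\log|x-2\cos\theta|=-\log|w|-\operatorname{Re}\sum_l\frac2lw^l\cos(l\theta)$, which also gives $\mathcal E(\rho_g)=2|\log(1-g^2)|$.

Since $g(z'-x)=(1-gw)(1-g/w)$, the remainder $r(x)=\log(g(z'-x))-f(x)$ vanishes on $[-2,2]$. At other points $x\le z$ it equals $\log\frac{1-g/w}{1-gw}$, and
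$$
|r(x)|\le C(|x|-2)^{1/2}+CL\,\Omega(x).
$$
The first term suffices for $x<-2$ and for $x$ in a fixed small neighborhood of $2$. For the remaining $x$ we use $\varepsilon^2/(x+1)\le g(z'-x)\le2$.

By (5.5), $\int|r|\,d\nu=o(\varepsilon)$. Now (5.2) gives $2\varepsilon-o(\varepsilon)\le2\sqrt{I|\log(1-g^2)|}$, which is the desired bound.

*The case $b\ge1$.* Here $\sqrt I=o(\varepsilon)$. Put $y_0=\varepsilon^{2/3}/L^2$. For $z'\ge0$ and $0<y<1$, the explicit semicircle potential satisfies
$$
U(z')-\tilde U(z')=\tfrac14(2-z')_+^2,\qquad0\le U(z'+iy)-U(z')\le Cy\sqrt{y+(2-z')_+}.
$$
Combining these with (5.5) and (5.7), we get for $z'\ge z$ and $0<y\le2y_0$
$$
|U_\nu(z'+iy)-\tilde U(z')|\le\sqrt{2I\log(1/y)}+o(\varepsilon).\tag{5.9}
$$

Under (5.3) we have $U_\nu(z+iy_0)\ge U_\nu(z)\ge\tilde U(z)+2\varepsilon$. Since $\log(1/y_0)\sim\frac23L$, the bound (5.9) gives $I\ge(3-o(1))\varepsilon^2/L$.

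Under (5.4), take $y=\varepsilon/L$. Then
$$
U_\nu(z+iy)\le U_\nu(z+y)\le\tilde U(z)-2\varepsilon+o(\varepsilon),
$$
and (5.9) gives $I\ge(2-o(1))\varepsilon^2/L$. This completes the case $b>1$.

It remains to improve the last bound when $b=1$. Put $z'=z+y_0$ if $z-2\le(\varepsilon L)^{2/3}$, and $z'=z+\varepsilon^2$ otherwise. Since $0\le1-\tilde U'(s)\le C\sqrt{(s-2)_+}$, in both cases (5.4) gives
$$
U_\nu(z')\le\tilde U(z')-2\varepsilon+o(\varepsilon).
$$

For $u\ge y_0$ we have
$$
\log u\ge2\log|u+iy_0|-\log|u+2iy_0|.
$$
Apply this with $u=z'-x$. It can fail only for the second choice of $z'$, by at most $CL$, and on a set of $\nu$-measure at most $CI/(z-2)^{3/2}\le C\varepsilon/L^2$. The total error is thus $o(\varepsilon)$.

Also $U_\nu(z'+iy_0)-U_\nu(z'+2iy_0)=o(\varepsilon)$, by (5.2), (5.6) and the semicircle estimate above. Hence
$$
U_\nu(z'+iy_0)\le\tilde U(z')-2\varepsilon+o(\varepsilon),
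$$
and (5.9) gives $I\ge(3-o(1))\varepsilon^2/L$. ∎

### 5.3. Proof of Theorem 2

*Upper bound on the probability.* Fix $\varepsilon'<\varepsilon$, and suppose that $\int x^2d\nu_N\le C_1$ and that $N$ is large.

If $F_N<G_{TAP}-\varepsilon$, a near minimizer $z$ of the first formula in (5.1) satisfies (5.3) with $\varepsilon'$. If $F_N>G_{TAP}+\varepsilon$, a near minimizer of the second formula satisfies (5.4) with $\varepsilon'$, because $\phi'\le b/2$. When $b<1$ the latter can be chosen with $z\ge z_*$, since $\phi-\frac12\tilde U$ is nonincreasing to the left of $z_*$.

In both cases $\nu_N\in\mathcal A_{\varepsilon'}$. The large deviation upper bound and Lemma 11, with $\varepsilon'/\varepsilon\to1$, give one half of the theorem.

*Lower bound on the probability.* Let $\nu$ have a bounded density on $[-2,2]$ and have $2$ in its support. Put
$$
\Delta(\nu)=\frac12\inf_{z\ge2}\big\{b(z-z_*)+U(z_*)-U_\nu(z)\big\}.
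$$
We claim that if $\Delta(\nu)>\varepsilon$, then
$$
\mathbb P(F_N-G_{TAP}>\varepsilon)\ge e^{-N^2(I(\nu)+o(1))}.\tag{5.10}
$$

The proof of the large deviation lower bound in [2, Section 2.6.1] shows that, with at least this probability, every eigenvalue of $M$ is within $o(1)$ of the corresponding quantile of $\nu$. On that event consider
$$
M'=M-(\log N)uu^T,\qquad\text{where }|u|=1\text{ and }h_N=hu.
$$
By interlacing, the top eigenvalue of $M'$ tends to $2$. To its right, on bounded intervals, the spectral potential of $M'$ is at most $U_\nu+o(1)$. The rank one resolvent formula gives $u^T(z-M')^{-1}u\le1/\log N$ for $z>\lambda$.

Apply (5.1) to $M'$. Drop the nonnegative field term from the first formula, and evaluate the second at $z=z_*+o(1)$. This gives
$$
F_N(M')-G_{TAP}(M')\ge\Delta(\nu)-o(1).
$$
Finally, $M'$ is a deterministic translate of $M$ by a vector of squared Cameron-Martin norm $O(N\log^2N)$. For any set $\mathcal B$ and any fixed $\theta\in(0,1)$, Hölder's inequality gives
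$$
\mathbb P(M'\in\mathcal B)\le\mathbb P(M\in\mathcal B)^{1-\theta}e^{o(N^2)}.
$$
Letting $\theta\downarrow0$ proves (5.10).

We now choose $\nu$. Suppose first that $b<1$, and put $\Lambda=|\log(1-b^2)|$. The measure $\rho_b$ of (5.8) has $\mathcal E(\rho_b)=2\Lambda$ and $U_{\rho_b}(z_*)=-2\Lambda$. Approximate its density in $L^{3/2}$ by a bounded density $\rho$ of total mass zero and compact support in $(-2,2)$. Both quantities are continuous under this approximation.

For small $\tau>0$, the measure $\nu=\nu_{sc}+\tau\rho$ is a probability measure. The function $b(z-z_*)+U(z_*)-U(z)$ is nonnegative on $[2,\infty)$, tends to infinity, and vanishes only at $z_*$. Therefore
$$
I(\nu)=\tfrac12\tau^2\mathcal E(\rho),\qquad\Delta(\nu)=-\tfrac12\tau U_\rho(z_*)+o(\tau).
$$
Letting $\tau\to0$ and then $\rho\to\rho_b$ gives $I(\nu)/\Delta(\nu)^2\to1/\Lambda$, as required.

Suppose next that $b\ge1$. Take
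$$
\nu=(1-\tau)\nu_{sc}+\tau\,\mathrm{Unif}[2-y,2],
$$
with $y=\tau$ if $b>1$ and $y=\tau^{2/3}$ if $b=1$. Then $I(\nu)=\frac12\tau^2(\log(1/y)+O(1))$, and
$$
2\Delta(\nu)\ge\inf_{s\ge0}\big\{bs+U(2)-U(2+s)-\tau\log(s+y)\big\}\ge\tau\log(1/y)-C\tau.
$$
For the last inequality, note that $bs+U(2)-U(2+s)$ is at least $(b-1)s$, and is at least $c\min(s,s^{3/2})$ when $b=1$.

We can thus arrange $\Delta(\nu)>\varepsilon$ with $\tau\log(1/y)\sim2\varepsilon$. Then $I(\nu)\sim2\varepsilon^2/\log(1/y)\sim I_*(\varepsilon)$, and (5.10) completes the proof. ∎

## References

[1] V. Anantharam, A. Gohari, S. Kamath and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

[2] G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[3] J. Baik and J. O. Lee. Fluctuations of the free energy of the spherical Sherrington-Kirkpatrick model. *J. Stat. Phys.* 165, 2016.

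[4] D. Belius, S. Briend and V. Fomichov. TAP variational formula for 2-spin models with general interaction matrix and marginality. arXiv:2610.13670, 2026.

[5] D. Belius and N. Kistler. The TAP-Plefka variational principle for the spherical SK model. arXiv:1802.05782, 2018.

[6] G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields* 108, 1997.

[7] J. Boursier. Large deviations for the maximum of the generalized TAP free energy. arXiv:2607.29330, 2026.

[8] S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.* 35, 2007.

[9] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.* 299, 2016.

[10] W.-K. Chen, D. Panchenko and E. Subag. The generalized TAP free energy. arXiv:1812.05066, 2018.

[11] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *Proceedings of FOCS*, 2022.

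[12] K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135, 2006.

[13] C. De Dominicis and P. C. Martin. Stationary entropy principle and renormalization in normal and superfluid systems I. *J. Math. Phys.* 5, 1964.

[14] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.

[15] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.

[16] B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495, 2023.

[17] J. M. Kosterlitz, D. J. Thouless and R. C. Jones. Spherical model of a spin-glass. *Phys. Rev. Lett.* 36, 1976.

[18] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

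[19] Y. R. Pei. TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses. arXiv:2610.06490, 2026.

[20] E. Subag. Free energy landscapes in spherical spin glasses. *Duke Math. J.* 173, 2024.

[21] D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of 'Solvable model of a spin glass'. *Philos. Mag.* 35, 1977.
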